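\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\title{The Broadcast Advantage in Blocklength:\\
A Sharp One-Way Overhearing Threshold\\ for Two Gaussian Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two encoders that overhear each other can reach the minimum sum-rate of quadratic Gaussian distributed source coding without binning. Separate encoders reach the same sum-rate, so it has not been clear what overhearing gains. We show that it gains almost a square root in the blocklength. Consider a correlated Gaussian pair and mean-squared-error targets for which both encoders are needed. Without overhearing, every code of large blocklength $n$ exceeds the minimum sum-rate by $\Omega(1/\sqrt n)$, and this is tight within a factor of order $\sqrt{\log n}$. With full overhearing, the least excess is $\Theta(\log n/n)$. For one-way overhearing we determine the exact overheard rate at which the first behavior changes to the second. For equal distortions, a ping-pong exchange attains the second behavior with a strictly smaller total overheard rate. The separation extends to any number of exchangeable, positively correlated Gaussian sources with equal distortions.
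\end{abstract}

\section{Introduction}
When a wireless sensor sends a message to a base station (BS), its neighbors can often hear the message as well. Chen, Barrenetxea and Vetterli~\cite{CBV10} used this \emph{broadcast advantage} in a ping-pong scheme for two correlated Gaussian sources, in which each encoder quantizes only what the earlier messages fail to predict. Their scheme operates on the \emph{Wagner surface}, the minimum sum-rate of two separate encoders~\cite{WTV}.

This leaves their motivating question open. The link is meant to make coding easier, yet the scheme only matches what can be done without it. Is there a cost that every pair of separate encoders must pay, and that overhearing removes? If so, how much must be overheard? The second question matters because listening also consumes energy.

We answer both questions in terms of the \emph{redundancy}, the least excess over the Wagner surface at blocklength $n$ under expected quadratic distortion. Assume that the sources are correlated and that the distortion pair requires both encoders. Our results are as follows.
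\begin{enumerate}
\item Suppose that encoder 2 overhears $r$ nats per sample of the transmission of encoder 1. There is an explicit threshold $r_1^*$. For $r>r_1^*$, the redundancy is $\Theta(\log n/n)$. For $r<r_1^*$, it is $\Omega(1/\sqrt n)$ and $O(\sqrt{\log n/n})$. The case $r=0$ is the classical two-encoder problem.
\item The bound $\Omega(1/\sqrt n)$ survives any number of rounds of two-way overhearing, as long as the two overheard rates lie in an explicit region.
\item For equal distortions, two-way overhearing attains $\Theta(\log n/n)$ with a total overheard rate strictly below the one-way threshold.
\item With $L$ exchangeable, positively correlated sources and equal distortions, redundancy $\Theta(\log n/n)$ is possible if and only if at least $L-1$ encoders can be overheard.
\end{enumerate}
Thus, to come within $\epsilon$ of the Wagner surface, overhearing encoders need blocks of length $O(\epsilon^{-1}\log\epsilon^{-1})$. Separate encoders need length $\Omega(\epsilon^{-2})$, whatever their structure or complexity.

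The main work is the converse. Efficient separate encoders must produce nearly independent messages. We show that the information density between the messages of any efficient code contains the inner product of two vectors, one determined by each encoder. Unless enough is overheard, this inner product fluctuates on the scale $\sqrt n$, and the messages cannot be nearly independent.

Sec.~\ref{sec:rel} reviews earlier work. Sec.~\ref{sec:two} treats two encoders, and Sec.~\ref{sec:many} treats many encoders.

\section{Related work}\label{sec:rel}
\subsection{Multiterminal source coding}
Wagner, Tavildar and Viswanath~\cite{WTV} determined the Gaussian two-encoder sum-rate, and also that of the symmetric $L$-encoder problem. Wang, Chen and Wu~\cite{WCW} gave a proof based on error covariances. Both proofs use an auxiliary variable that makes the sources conditionally independent. Our Lemma~\ref{lem:stab} is a version of their converse that keeps a remainder term. The observation that such converses tolerate interaction goes back to work on the CEO problem~\cite{PRT}.

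Linked encoders were studied by Kaspi and Berger~\cite{KB}. In the lossless case, Oohama~\cite{Ooh} studied the error exponents obtained when encoders observe each other's messages. The ping-pong scheme of~\cite{CBV10} was developed further, and applied to images, in~\cite{CBV12}.

\subsection{Coding at finite blocklength}
For a single source under expected distortion, the redundancy is typically of order $\log n/n$~\cite{ZYW,Fan}. Binning is known to cost more in lossless coding~\cite{He}. For lossy distributed coding, finite-length achievability bounds appear in~\cite{YAG,WKT}, and our upper bound without overhearing is of this standard kind. Zhou~\cite{Zhou} recently obtained the second-order rate of the discrete Wyner--Ziv problem under an excess-distortion criterion. There the decoder observes one source directly, whereas here it sees both sources only through arbitrary encoders. A square-root penalty under expected distortion was found for binary joint source-channel coding in~\cite{KOP}. We know of no published bound of order $1/\sqrt n$ from below for the Gaussian two-encoder problem under expected distortion, and of no overhearing threshold.

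The obstruction we find resembles the Gap-Hamming problem~\cite{CR}, where estimating an inner product to accuracy $\sqrt n$ takes linear communication. We do not use that theorem. Our tools are Gaussian observation processes, as in stochastic localization~\cite{Eldan}, Bochner's identity, and Burkholder's weak-type inequality~\cite{Burk}. The combination of log-density, squared gradient and Laplacian in~\eqref{eq:key} is the one that occurs in Perelman's entropy formula~\cite{Per}.

\section{Two encoders with limited overhearing}\label{sec:two}
\subsection{Setup and notations}
Encoder $j$ observes $X_j\in\mathbb R^n$. The $n$ sample pairs are independent with law $\N(0,\Sigma)$, where
\[
\Sigma=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad 0<\rho<1 .
\]
Negative correlation reduces to this case by a change of sign. We write $X=(X_1,X_2)$ and let $2\times2$ matrices act blockwise on $\mathbb R^{2n}$. Logarithms are natural. The letters $c,C$ denote positive constants that depend neither on $n$ nor on the code.

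A code has two phases.
\begin{enumerate}
\item The encoders alternately send \emph{public} messages, heard by everyone, for any finite number of rounds. Each message is a function of the sender's source and of the earlier messages. The transcript is $\Pi$.
\item Encoder $j$ sends a \emph{private} message $M_j$, a function of $(X_j,\Pi)$, heard only by the BS.
\end{enumerate}
From $Z=(\Pi,M_1,M_2)$, the BS must reconstruct each $X_j$ with expected squared error at most $nD_j$. The length of a message is the logarithm of the size of its alphabet. Let $R_n(r_1,r_2)$ be the least total length of \emph{all} messages, divided by $n$, when the public messages of encoder $j$ have total length at most $nr_j$. Separate encoders correspond to $r_1=r_2=0$, and the model of~\cite{CBV10} to $r_1=r_2=\infty$.

Put $J=\rho/(1-\rho^2)$, and define $\theta\in(0,1)$ and $K$ by
\[
\frac{\theta}{1-\theta^2}=J\sqrt{D_1D_2},\qquad
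K=\begin{pmatrix}D_1&\theta\sqrt{D_1D_2}\\ \theta\sqrt{D_1D_2}&D_2\end{pmatrix}.
\]
Both $K^{-1}$ and $\Sigma^{-1}$ have off-diagonal entry $-J$, so
\begin{equation}\label{eq:K}
K^{-1}=\Sigma^{-1}+\diag(a_1,a_2).
\end{equation}
We assume that $a_1,a_2>0$. For $D_1,D_2>0$ this is equivalent to
\begin{equation}\label{eq:active}
\max(D_1,D_2)<1-\rho^2+\rho^2\min(D_1,D_2),
\end{equation}
which is the interior of the feasible region of~\cite{CBV10}. Outside this set, one encoder can stay silent. The Wagner surface and the redundancy are
\[
R_W=\frac12\log\frac{\det\Sigma}{\det K},\qquad
\Delta_n(r_1,r_2)=R_n(r_1,r_2)-R_W .
\]
The thresholds will be
\begin{equation}\label{eq:rstar}
r_j^*=\frac12\log\frac{(K^{-1})_{jj}}{(\Sigma^{-1})_{jj}}
=\frac12\log\frac{1-\rho^2}{(1-\theta^2)D_j}.
\end{equation}

\subsection{Coding procedure}\label{sec:code}
We use spherical codebooks, as in~\cite{Sak}. Call a tuple of random vectors $T_i\in\mathbb R^n$ \emph{regular} with limit $G$ if its law is invariant under simultaneous rotation and the matrix $G_n=(\ip{T_i}{T_j}/n)$ satisfies
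\[
\E G_n=G+O(1/n),\qquad
\PP(\|G_n-G\|>t)\le Ce^{-cn\min(t,t^2)}\quad(t>0).
\]
The source pair is regular with limit $\Sigma$. The \emph{Gaussian model} of a regular tuple is the tuple of scalars with law $\N(0,G)$. In this subsection, variances, mutual informations and linear estimators refer to that model.

\subsubsection{One stage}
An encoder holds a linear combination $T$ of a regular tuple, of variance $\sigma^2>0$. To describe it with \emph{precision} $a>0$, put $\alpha=(a\sigma^2/(1+a\sigma^2))^{1/2}$. Draw a fresh list of independent uniform points on the sphere of radius $\sqrt n$, and select the first point $Q$ whose cosine with $T$ is at least $\alpha$.

The cosine of a uniform point has density proportional to $(1-u^2)^{(n-3)/2}$. Hence the probability $\nu(\alpha)$ of the cap satisfies
\[
cn^{-1/2}(1-\alpha^2)^{n/2}\le\nu(\alpha)\le(1-\alpha^2)^{(n-1)/2}.
\]
Except with probability $e^{-n}$, the selected index is at most $N=\lceil n/\nu(\alpha)\rceil$, and
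\begin{equation}\label{eq:index}
\log N=nI(T;Q)+O(\log n).
\end{equation}

The tuple remains regular when $Q$ is added. Indeed,
\[
Q/\sqrt n=A\,T/|T|+\sqrt{1-A^2}\,e,
\]
where $e$ is a uniform unit vector orthogonal to $T$, and $A$ is independent of $e$ and the tuple. The excess $A-\alpha$ is dominated by an exponential variable of mean $O(1/n)$. In $\ip{Q}{T_i}/n$, the term containing $e$ has conditional mean zero and is sub-Gaussian on the scale $|T_i|/n$. The other term is $A$ times a function of $G_n$ that is smooth near $G$ and bounded by $|T_i|/\sqrt n$. This gives the tail bound, and a second-order Taylor expansion gives the bias $O(1/n)$. In the new Gaussian model, $Q$ is a multiple of the sum of $T$ and independent noise of variance $1/a$.

\subsubsection{Recovering a codeword from part of its index}
Suppose that a listener holds a linear combination $T'$ of the earlier tuple, whose correlation with $Q$ is $\tau>0$. Given the index modulo $N'$, it looks for the unique codeword in that class whose cosine with $T'$ is at least $\tau-t$, where $t=C\sqrt{\log n/n}$.

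By regularity, $Q$ fails this test with probability at most $n^{-4}$. Given the earlier tuple and the index, every other codeword has density at most $2$ with respect to the uniform law. So some wrong codeword passes with probability at most $2(N/N')\nu(\tau-t)$. This is at most $n^{-4}$ for a choice of $N'$ with
\begin{equation}\label{eq:bin}
\log N'=n[I(T;Q)-I(T';Q)]+O(\sqrt{n\log n}).
\end{equation}

\subsubsection{The code with overhearing}
Encoder 1 describes $X_1$ with precision $a_1$ and obtains $Q_1$. It sends the index modulo $N'$ publicly, and the quotient privately. Encoder 2 recovers $Q_1$ using $T'=X_2$. By~\eqref{eq:bin}, the public length is
\[
nI(X_1;Q_1|X_2)+O(\sqrt{n\log n})=nr_1^*+O(\sqrt{n\log n}).
\]
As in~\cite{CBV10}, encoder 2 subtracts from $X_2$ its linear estimate based on $Q_1$. It describes the residual with precision $a_2$, obtains $Q_2$, and sends the index privately.

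The BS applies the linear estimator based on $(Q_1,Q_2)$, whose error covariance in the Gaussian model is $K$ by~\eqref{eq:K}. Splitting an index into two parts costs at most $\log2$. So by~\eqref{eq:index} the total length is $nR_W+O(\log n)$. The margin in~\eqref{eq:bin} costs nothing here, because the BS needs those nats anyway.

\subsubsection{The code without overhearing}
Each encoder describes $X_j$ with precision $a_j$. Encoder 1 sends its whole index. Encoder 2 sends its index modulo $N'$, and the BS recovers $Q_2$ using $T'=Q_1$. The error covariance is again $K$, and the total length is $nR_W+O(\sqrt{n\log n})$.

\subsubsection{Comments on coding}
Appendix~\ref{app:fix} shows that the lists can be fixed so that both distortions are at most $D_j+O(1/n)$. All constants are uniform near $(D_1,D_2)$. We therefore design for $D_j-C/n$, which meets the targets exactly and adds $O(1)$ to the lengths. The procedure applies to any regular pair whose limit is positive definite and satisfies~\eqref{eq:K} with $a_1,a_2>0$.

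\subsection{The overhearing threshold}
For $0<\kappa<1$ and $0\le p\le1$, let
\[
\psi_\kappa(p)=\frac p2\log\frac1\kappa+\frac{1-p}2\log\frac{1-p}{1-\kappa p}.
\]
This is half the binary divergence between $p$ and $\kappa p$. It is continuous and convex, zero at $0$ and positive elsewhere, and hence increasing. Call $(r_1,r_2)$ \emph{subcritical} if there are $p\in(0,1)$ and $\lambda_1,\lambda_2>0$ with $\lambda_1\lambda_2>J^2$ such that
\begin{equation}\label{eq:sub}
r_1<\psi_{\kappa_1}(p),\qquad r_2<\psi_{\kappa_2}(1-p),\qquad
\text{where }\ \kappa_j=\frac{(\Sigma^{-1})_{jj}+\lambda_j}{(K^{-1})_{jj}+\lambda_j}.
\end{equation}

\begin{theorem}\label{thm:main}
Fix $0<\rho<1$, positive $D_1,D_2$ satisfying~\eqref{eq:active}, and $r_1,r_2\in[0,\infty]$. The following hold for all large $n$.
\begin{enumerate}
\item[(a)] If $r_1>r_1^*$ or $r_2>r_2^*$, then
\[
c\,\frac{\log n}{n}\le\Delta_n(r_1,r_2)\le C\,\frac{\log n}{n}.
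\]
\item[(b)] If $(r_1,r_2)$ is subcritical, then
\[
\frac{c}{\sqrt n}\le\Delta_n(r_1,r_2)\le C\sqrt{\frac{\log n}{n}}.
\]
\end{enumerate}
For every $r_1<r_1^*$, the pair $(r_1,r_2)$ is subcritical for all sufficiently small $r_2\ge0$. In particular, $r_1^*$ is the exact threshold for one-way overhearing.
\end{theorem}

The upper bounds were proved in Sec.~\ref{sec:code}. For the lower bounds, fix a code that meets the distortion targets. Put $m=\E[X|Z]$ and
\[
\Omega=\E\,D\big(P_{X|Z}\,\big\|\,\N(m,K)\big),\qquad
\mathcal I=I(M_1;M_2|\Pi).
\]
Each event $\{Z=z\}$ is a rectangle $A_1\times A_2$, in which $A_j$ is determined by $(\Pi,M_j)$.

We probe the code with an auxiliary observation
\[
S=\Lambda X+\Lambda^{1/2}N_0,\qquad
\Lambda=\begin{pmatrix}\lambda_1&J\\ J&\lambda_2\end{pmatrix}\succeq0,
\]
where $N_0$ is an independent standard Gaussian vector. The off-diagonal entry $J$ makes both of the following matrices diagonal:
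\[
(\Sigma^{-1}+\Lambda)^{-1}=\diag(\sigma_1^2,\sigma_2^2),\qquad
K_\Lambda=(K^{-1}+\Lambda)^{-1}=\diag(k_1,k_2).
\]
Here $k_j=\kappa_j\sigma_j^2<1$. Thus $X_1$ and $X_2$ are independent given $S$. By the rectangle property they are also independent given $\G=(S,\Pi)$, and given $(S,Z)$. Let
\[
\hat X=\E[X|S,Z],\qquad V=\Cov(X|S,Z).
\]
The matrix $V$ is block diagonal. Its $j$th block and $\hat X_j$ are functions of $(\G,M_j)$.

If the law of $X$ given $Z$ were $\N(m,K)$, its law given $(S,Z)$ would be $\N(\mu,K_\Lambda)$, with $\mu=K_\Lambda(S+K^{-1}m)$. Put $\eta=\hat X-\mu$. By the chain rule, the expected divergence of the true posterior from $\N(\mu,K_\Lambda)$ is at most $\Omega$. The maximum-entropy bound then gives
\begin{equation}\label{eq:eta}
\sum_j\frac{\E|\eta_j|^2}{k_j}+\E\sum_i(x_i-1-\log x_i)\le2\Omega,
\end{equation}
where the $x_i$ are the eigenvalues of $K_\Lambda^{-1}V$. For every $\epsilon>0$ we have $|x-1|\le\epsilon+C_\epsilon(x-1-\log x)$. So, in the trace norm and uniformly in $\Lambda$,
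\begin{equation}\label{eq:nuc}
\Omega=o(n)\quad\Longrightarrow\quad\E\|V-K_\Lambda\|_1=o(n).
\end{equation}

The first lemma shows that an efficient code has a nearly Gaussian posterior and nearly independent private messages.

\begin{lemma}\label{lem:stab}
A code of total length $nR$ satisfies
\[
n(R-R_W)\ge\mathcal I+\frac{1-\theta}{1+\theta^2}\,\Omega .
\]
Moreover, $\Omega\ge\frac12\log n-C$ for $n\ge3$.
\end{lemma}
\begin{proof}
We have $nR\ge H(\Pi)+H(M_1|\Pi)+H(M_2|\Pi)=H(Z)+\mathcal I$. Let $\hat K_{ij}=\E\ip{X_i-m_i}{X_j-m_j}/n$ and $F=K^{-1}(\hat K-K)K^{-1}$. Expanding $\Omega$ gives
\[
H(Z)=h(X)-h(X|Z)=nR_W+\Omega-\tfrac n2\tr(KF).
\]
Let $W=(1+\theta^2)^{-1}\diag(1/D_1,1/D_2)$. The distortion constraints imply $\tr(KWKF)=\tr W(\hat K-K)\le0$. The matrix $K-KWK$ has zero diagonal and off-diagonal entry
\[
\omega=-\sqrt{D_1D_2}\,\frac{\theta(1-\theta^2)}{1+\theta^2}.
\]
Therefore $\frac n2\tr(KF)\le n\omega F_{12}$.

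Take $\lambda_1=J\sqrt{D_2/D_1}$ and $\lambda_2=J\sqrt{D_1/D_2}$, so that $k_j=(1-\theta)D_j$. The vector
\[
X-\mu=K_\Lambda\big(K^{-1}(X-m)-\Lambda^{1/2}N_0\big)
\]
has normalized second-moment matrix $K_\Lambda+K_\Lambda FK_\Lambda$. Its two blocks are independent given $(S,Z)$, with means $\eta_1,\eta_2$. Hence
\begin{equation}\label{eq:off}
nk_1k_2F_{12}=\E\ip{\eta_1}{\eta_2}.
\end{equation}
By~\eqref{eq:eta}, the right side is at most $\sqrt{k_1k_2}\,\Omega$ in absolute value. So $n\omega F_{12}\le\Omega\,\theta(1+\theta)/(1+\theta^2)$, which proves the first claim.

For the second claim, fix $z$. On the cell $\{Z=z\}$, the log-ratio of $P_{X|Z=z}$ to $\N(m,K)$ equals a quadratic polynomial $q$ with Hessian $\diag(a_1,a_2)$. Diagonalizing shows that, under $\N(m,K)$, the variable $q$ is a fixed positive multiple of $\chi^2_{n-1}$ plus an independent variable. Its density is therefore at most $C/\sqrt n$, and
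\[
\PP(q(X)\le t\,|\,Z=z)\le\E_{\N(m,K)}\big[e^q\mathbf 1\{q\le t\}\big]\le Ce^t/\sqrt n .
\]
Integrating this tail bound gives $\E[q(X)|Z=z]\ge\log(\sqrt n/C)-1$.
\end{proof}

Let $U_j=\hat X_j-\E[X_j|\G]$ be the change that the private message $M_j$ makes to the estimate of $X_j$. The second lemma is the key step: in an efficient code, $U_1$ and $U_2$ are almost exactly orthogonal.

\begin{lemma}\label{lem:orth}
Fix $\Lambda_0\succ0$ with off-diagonal entry $J$, and fix $u_0>0$. For every code there is $u\in[0,u_0]$ such that, with $\Lambda=\Lambda_0+uI$,
\[
\E|\ip{U_1}{U_2}|\le C(1+\Omega+\mathcal I).
\]
\end{lemma}
\begin{proof}
We use the filtering equation~\cite{LS}. Suppose that a filtration is generated by some initial data and by $Y_u=uX+(\text{independent standard Brownian motion})$. Then $d\beta_u=dY_u-\E_u[X]\,du$ defines a Brownian motion, and
\begin{equation}\label{eq:filter}
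d\,\E_u[\xi]=\Cov_u(\xi,X)\,d\beta_u
\end{equation}
for any function $\xi$ of $X$ and the initial data that has finite moments of all orders.

\emph{Choice of $u$.} Realize the observation for $\Lambda_0+uI$ as $S_0+Y_u$, which is sufficient for the path up to time $u$. Apply~\eqref{eq:filter} with initial data $(S_0,Z)$. Since $d\mu=K_\Lambda(dY-\mu\,du)$, we get
\[
d\eta=(V-K_\Lambda)\,d\beta-K_\Lambda\eta\,du .
\]
It\^o's formula for $|\eta|^2$ and~\eqref{eq:eta} give $\int_0^{u_0}\E\|V-K_\Lambda\|_F^2\,du\le C\Omega$. Fix $u$ such that
\begin{equation}\label{eq:hess}
\E\|V-K_\Lambda\|_F^2\le C\Omega .
\end{equation}

\emph{A pointwise identity.} Let $\ell(s)=\log p(s|z)$ and $g=\nabla\ell$. Up to a constant independent of $z$,
\begin{equation}\label{eq:ell}
\ell(s)=-\log P(z)-\tfrac12s\T\Lambda^{-1}s
+\sum_j\log\int_{A_j}e^{\ip{s_j}{x}-|x|^2/(2\sigma_j^2)}\,dx .
\end{equation}
Thus $g=\hat X-\Lambda^{-1}s$ and $\nabla^2\ell=V-\Lambda^{-1}$.

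Let $B=\Lambda+\Lambda K\Lambda$, and note that $B_{12}\ge J>0$. Under $X\sim\N(m,K)$, the observation would have law $\N(\Lambda m,B)$. The log-density $\ell_0$ of this law has gradient $\mu-\Lambda^{-1}s=g-\eta$. Consequently
\[
\ell_0=\text{const}-\tfrac12(g-\eta)\T B(g-\eta),\qquad \nabla\eta=V-K_\Lambda .
\]
Put $\delta=\ell-\ell_0$ and $\zeta=\operatorname{div}(B\eta)+\ip{g}{B\eta}$. Expanding the square gives
\begin{equation}\label{eq:key}
\ell+\tfrac12g\T Bg+\tr(BV)=\text{const}+\delta-\tfrac12\eta\T B\eta+\zeta .
\end{equation}

Call a function of $(\G,M_1,M_2)$ \emph{separable} if it is a sum of terms, none of which involves both $M_1$ and $M_2$. Let
\[
\iota=\log\frac{P(M_1,M_2|\Pi)}{P(M_1|\Pi)P(M_2|\Pi)} .
\]
By~\eqref{eq:ell}, $\ell+\iota$ is separable. So are $\tr(BV)$ and $\frac12g\T Bg-B_{12}\ip{\hat X_1}{\hat X_2}$. Hence
\begin{equation}\label{eq:sep}
B_{12}\ip{\hat X_1}{\hat X_2}=\text{separable}+\iota+\delta-\tfrac12\eta\T B\eta+\zeta .
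\end{equation}

\emph{The four error terms.} Since $\E e^{-\iota}\le1$, we have $\E|\iota|\le\mathcal I+2$. Likewise $\E|\delta|\le\E\delta+2\le\Omega+2$, by data processing. The term $\eta\T B\eta$ has mean at most $C\Omega$ by~\eqref{eq:eta}.

For $\zeta$, two integrations by parts against $e^\ell$ give Bochner's identity
\[
\E\zeta^2=\E\tr\big[(B\nabla\eta)^2\big]-\E\big[(B\eta)\T\nabla^2\ell\,(B\eta)\big].
\]
There are no boundary terms, because all the integrands are polynomials in $s$ and in posterior moments of $X$, and these have finite moments of every order. Since $-\nabla^2\ell\preceq\Lambda^{-1}$, the bounds~\eqref{eq:eta} and~\eqref{eq:hess} give $\E\zeta^2\le C\Omega$.

\emph{Removing the separable part.} Given $\G$, the messages $M_1,M_2$ are independent. Take conditionally independent copies $M_1',M_2'$. Each of the four pairs has the original joint law with $\G$. The alternating sum of~\eqref{eq:sep} over these pairs cancels the separable part, and leaves
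\[
\E\big|\ip{\hat X_1-\hat X_1'}{\hat X_2-\hat X_2'}\big|\le C(1+\Omega+\mathcal I).
\]
Averaging over the copies and applying Jensen's inequality completes the proof.
\end{proof}

The third lemma shows that such orthogonality cannot be arranged with little overhearing. It uses the following entropy bound, proved in Appendix~\ref{app:ent}. Let $T\in\mathbb R^n$ be Gaussian with covariance $\sigma^2I$ given $S'$. Let $P$ be an orthogonal projection determined by $(S',\Pi)$, with $\E\tr P=pn$. Then, for $\epsilon\ge0$,
\begin{equation}\label{eq:ent}
\E\big|P(T-\E[T|S',\Pi])\big|^2\le n(\kappa\sigma^2p+\epsilon)
\quad\Longrightarrow\quad
\frac{I(T;\Pi|S')}{n}\ge\psi_\kappa(p)-\frac{\epsilon}{2\kappa\sigma^2}.
\end{equation}

\begin{lemma}\label{lem:fluct}
Let $(r_1,r_2)$ be subcritical, and let $p$ and the diagonal of $\Lambda_0$ be as in~\eqref{eq:sub}. Choose $u_0>0$ so that~\eqref{eq:sub} still holds when each $\lambda_j$ is increased by at most $2u_0$. Consider codes with these overheard rates, along any sequence $n\to\infty$, and let $\Lambda=\Lambda_0+u_nI$ with $u_n\in[0,u_0]$. It is impossible that both $\Omega=o(n)$ and $\E|\ip{U_1}{U_2}|=o(\sqrt n)$.
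\end{lemma}
\begin{proof}
Suppose that both hold. For $t\le u_0$, observe in addition $tX_2$ plus an independent Brownian motion. Let $S^t$ consist of $S$ and this path up to time $t$, and let $\G_t=(S^t,\Pi)$. This has the effect of increasing $\lambda_2$ by $t$. A superscript $t$ marks the corresponding quantities.

Let $\Gamma_t=\Cov(\hat X_2,X_2|\G_t)$, an $n\times n$ matrix. By conditional independence and~\eqref{eq:filter},
\[
\Xi_t=\E\big[\ip{U_1}{U_2}\,\big|\,\G_t,M_1\big]=\ip{U_1}{\E[U_2|\G_t]}
\]
is a continuous martingale starting at $0$, with total quadratic variation $[\Xi]=\int_0^{u_0}|\Gamma_t\T U_1|^2dt$. Let $\tau$ be the first time that $|\Xi|$ reaches $b$, or $u_0$ if it never does. Then
\[
\PP([\Xi]>b^2)\le\PP(|\Xi_\tau|=b)+\frac{\E\,\Xi_\tau^2}{b^2}
\le\frac{2\E|\Xi_\tau|}{b}\le\frac{2\E|\ip{U_1}{U_2}|}{b}.
\]
So $[\Xi]/n\to0$ in probability. By Fubini's theorem there are deterministic times $t=t_n$ such that $|\Gamma_t\T U_1|^2/n\to0$ in probability.

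Fix $\epsilon>0$. Let $P_1$ project onto the left singular vectors of $\Gamma_t$ with singular value above $\epsilon$. Let $P_2$ project onto the right singular vectors with singular value at most $\epsilon$. Both are determined by $\G_t$, and the numbers $p_j=\E\tr P_j/n$ satisfy $p_1+p_2=1$.

\emph{The first source on the range of $P_1$.} We have $|P_1U_1|\le|\Gamma_t\T U_1|/\epsilon$ and $\E|U_1|^4=O(n^2)$, so $\E|P_1U_1|^2=o(n)$. The added observation does not change the law of $X_1$ given $\G$, or given $(S,Z)$. The law of total variance and~\eqref{eq:nuc} therefore give
\begin{equation}\label{eq:one}
\E\big|P_1(X_1-\E[X_1|\G_t])\big|^2\le nk_1p_1+o(n).
\end{equation}

\emph{The second source on the range of $P_2$.} By the formula for $\mu$, the difference $\mu_2^t-(k_2^t/k_2)\mu_2$ is determined by $S^t$. So by~\eqref{eq:eta}, $\hat X_2^t-(k_2^t/k_2)\hat X_2$ is a function of $S^t$ plus an error of mean square $o(n)$. Also $\Cov(\hat X_2^t|\G_t)=\Cov(\hat X_2^t,X_2|\G_t)$. By the Cauchy--Schwarz inequality,
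\[
\E\tr\big[\Cov(\hat X_2^t|\G_t)P_2\big]
=\frac{k_2^t}{k_2}\,\E\tr(\Gamma_tP_2)+o(n)\le\epsilon n+o(n).
\]
Using the law of total variance and~\eqref{eq:nuc} again,
\begin{equation}\label{eq:twob}
\E\big|P_2(X_2-\E[X_2|\G_t])\big|^2\le n(k_2^tp_2+\epsilon)+o(n).
\end{equation}

\emph{The cost in overheard rate.} The sources are independent given $S^t$, so
\[
I(X_1;\Pi|S^t)\le I(X_1;\Pi|S^t,X_2)\le H(\Pi|X_2)\le nr_1,
\]
and similarly $I(X_2;\Pi|S^t)\le nr_2$. Applying~\eqref{eq:ent} to~\eqref{eq:one} and~\eqref{eq:twob} gives
\[
r_1\ge\psi_{\kappa_1}(p_1)-o(1),\qquad
r_2\ge\psi_{\kappa_2^t}(p_2)-C\epsilon-o(1).
\]
Either $p_1\ge p$ or $p_2\ge1-p$. By compactness, \eqref{eq:sub} holds with a uniform margin for all the matrices $\Lambda$ involved. For small $\epsilon$ and large $n$, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:stab} gives $\Delta_n\ge c\log n/n$ for all $r_1,r_2$, which completes (a).

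If the lower bound in (b) failed, there would be codes with $n(R-R_W)=o(\sqrt n)$ along a subsequence. By Lemma~\ref{lem:stab}, $\Omega+\mathcal I=o(\sqrt n)$. Lemma~\ref{lem:orth} then gives $\E|\ip{U_1}{U_2}|=o(\sqrt n)$, contradicting Lemma~\ref{lem:fluct}.

Finally, $\psi_{\kappa_1}(p)\to r_1^*$ as $\lambda_1\to0$ and $p\to1$. Given $r_1<r_1^*$, fix $\lambda_1>0$ and $p<1$ with $r_1<\psi_{\kappa_1}(p)$, and take any $\lambda_2>J^2/\lambda_1$. Since $a_2>0$, we have $\psi_{\kappa_2}(1-p)>0$, so~\eqref{eq:sub} holds for small $r_2$.
\end{proof}

\subsection{Additional theoretical properties}
\subsubsection{Ping-pong lowers the threshold}
Time-sharing between the two one-way codes attains redundancy $O(\log n/n)$ above the segment joining $(r_1^*,0)$ to $(0,r_2^*)$. An exchange in both directions can do better.

\begin{theorem}\label{thm:pp}
Under the assumptions of Theorem~\ref{thm:main}, let $0<\gamma<a_1/(1+a_1)$. Then $\Delta_n(r_1,r_2)=\Theta(\log n/n)$ whenever
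\[
r_1>\frac{r_1^*}{2}-\frac14\log\big[(1+\gamma)(1-\rho^2\gamma)\big],\qquad r_2>\frac{r_2^*}{2}.
\]
The logarithm is positive for small $\gamma$. Hence, if $D_1=D_2$, a total overheard rate strictly below the one-way threshold suffices.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:stab}. For the upper bound we may take $n$ even, since one extra sample pair can be described privately with $O(1)$ nats.

Encoder 1 searches a list of independent Haar-distributed orthogonal matrices. It selects the first $O$ for which the first half of $OX_1$ carries at most a fraction $(1-\gamma)/2$ of $|X_1|^2$. For a random matrix this fraction has law $\mathrm{Beta}(n/4,n/4)$. The acceptance probability is therefore exponentially small, and at least $cn^{-1/2}(1-\gamma^2)^{n/4}$. The index is sent publicly, with length
\begin{equation}\label{eq:rot}
-\tfrac n4\log(1-\gamma^2)+O(\log n).
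\end{equation}

Both encoders rotate their sources by $O$. The selected fraction falls short of $(1-\gamma)/2$ by an amount with an exponential tail on the scale $1/n$. The vector $O(X_2-\rho X_1)$ is white Gaussian and independent of $OX_1$. So the two halves are regular pairs in $\mathbb R^{n/2}$, with limits $\Sigma_{1-\gamma}$ and $\Sigma_{1+\gamma}$, where
\[
\Sigma_v^{-1}=\Sigma^{-1}+\diag(1/v-1,0),\qquad \det\Sigma_v=v\det\Sigma .
\]
By the condition on $\gamma$, the diagonal matrix $K^{-1}-\Sigma_v^{-1}$ is positive definite for both halves.

Apply the code with overhearing to each half, with the same $K$. Encoder 1 speaks publicly on the first half, and encoder 2 on the second. These codes have total length $nR_W+\frac n4\log(1-\gamma^2)+O(\log n)$. Adding~\eqref{eq:rot} gives $nR_W+O(\log n)$.

By~\eqref{eq:rstar}, the threshold on the first half is $r_1^*-\frac12\log\frac{1-\rho^2\gamma}{1-\gamma}$, and on the second half it is $r_2^*$. Weighting these by $\frac12$ and adding~\eqref{eq:rot} to the first gives the stated rates. Appendix~\ref{app:fix} again fixes the lists.
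\end{proof}

For example, take $\rho=0.6$ and $D_1=D_2=0.5$, as in~\cite{CBV10}. In nats per sample, $R_W\approx0.555$, and the whole message of the first encoder has rate about $0.296$. The one-way threshold is about $0.208$. Theorem~\ref{thm:pp} with $\gamma=0.4$ needs a total overheard rate of about $0.163$.

\subsubsection{Variable-length codes}
The converse uses the message lengths only through
\[
H(\Pi)+H(M_1|\Pi)+H(M_2|\Pi)\le nR,\qquad H(\Pi|X_2)\le nr_1,\qquad H(\Pi|X_1)\le nr_2 .
\]
Theorem~\ref{thm:main} therefore also holds for prefix-free messages with constraints on their expected lengths. Entropy coding is no substitute for overhearing.

\section{Extension to the case of many encoders}\label{sec:many}
Let $L\ge2$ sources have unit variances and common correlation $\rho\in(0,1)$, and let each distortion target be $D\in(0,1)$. Choose $a>0$ so that $K=(\Sigma^{-1}+aI)^{-1}$ has diagonal entries $D$. The minimum sum-rate of separate encoders is $R_W=\frac12\log(\det\Sigma/\det K)$~\cite{WTV}. Suppose that the encoders in a set $\mathcal O$ may send public messages without limit, while the others send only private messages. All encoders hear the public messages.

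\begin{theorem}
In this setting, the redundancy is $\Theta(\log n/n)$ if $|\mathcal O|\ge L-1$. If $|\mathcal O|\le L-2$, it is $\Omega(1/\sqrt n)$ and $O(\sqrt{\log n/n})$.
\end{theorem}
\begin{proof}
If $|\mathcal O|\ge L-1$, order the encoders so that the first $L-1$ are in $\mathcal O$. Each subtracts from its source the linear estimate based on the earlier codewords, describes the residual with precision $a$, and sends the whole index. Without overhearing, each encoder describes its own source, and the BS recovers the codewords in turn by~\eqref{eq:bin}, with $T'$ the linear estimate of the current codeword. Sec.~\ref{sec:code} gives the two upper bounds.

For the converse, write $K=D((1-\theta)I+\theta\mathbf 1\mathbf 1\T)$ with $0<\theta<1$, and let $-J<0$ be the off-diagonal entry of $\Sigma^{-1}$. Redefine
\[
\iota=\log\frac{P(M_1,\dots,M_L|\Pi)}{\prod_jP(M_j|\Pi)},\qquad \mathcal I=\E\iota .
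\]
In Lemma~\ref{lem:stab}, take $\Lambda=J\mathbf 1\mathbf 1\T$, so that $K_\Lambda=kI$ with $k=D(1-\theta)$. Take $W=I/(Dw)$ with $w=1+(L-1)\theta^2$. Then $K-KWK$ has zero diagonal and off-diagonal entries $\omega=-k\theta(1+(L-1)\theta)/w$. Identity~\eqref{eq:off} holds for each pair. Since $\sum_{i\ne j}\ip{\eta_i}{\eta_j}\ge-\sum_j|\eta_j|^2$,
\[
\frac n2\tr(KF)\le\frac{\omega}{2k^2}\sum_{i\ne j}\E\ip{\eta_i}{\eta_j}
\le\frac{|\omega|}{k}\,\Omega=\Big(1-\frac{1-\theta}{w}\Big)\Omega .
\]
Thus $n(R-R_W)\ge\mathcal I+\Omega(1-\theta)/w$. The proof that $\Omega\ge\frac12\log n-C$ is unchanged.

Now suppose that encoders 1 and 2 are outside $\mathcal O$, and take $\Lambda_0=J\mathbf 1\mathbf 1\T+I$. Again $B_{12}\ge J$. Every term $\ip{\hat X_i}{\hat X_j}$ with $\{i,j\}\ne\{1,2\}$ is separable. So Lemma~\ref{lem:orth} holds, with $M_3,\dots,M_L$ kept fixed in the alternating sum. The transcript is a function of $X_3,\dots,X_L$, and hence $I(X_j;\Pi|S^t)=0$ for $j=1,2$. The proof of Lemma~\ref{lem:fluct} applies with $r_1=r_2=0$ and $p=\frac12$. We conclude as in Theorem~\ref{thm:main}.
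\end{proof}

\section{Conclusions}
For two correlated Gaussian sources that both need to be described, overhearing leaves the Wagner surface in place and changes the speed at which it can be approached. The redundancy falls from $n^{-1/2+o(1)}$ to $\Theta(\log n/n)$. For one-way overhearing, the change occurs exactly at the rate that lets the listener recover the speaker's codeword with the help of its own source. For equal distortions, a ping-pong exchange needs strictly less.

Three points remain open. The bounds in Theorem~\ref{thm:main}(b) differ by a factor of order $\sqrt{\log n}$. We have not treated the critical rate $r_1=r_1^*$. For two-way overhearing, Theorems~\ref{thm:main} and~\ref{thm:pp} bound the critical curve from both sides but do not determine it.

\appendices
\section{Fixing the random lists}\label{app:fix}
Call a run \emph{ideal} if the lists are infinite and every listener is given the correct codeword. Let $d_j$ be the squared error per sample in an ideal run. By regularity, $\E d_j=D_j+O(1/n)$. Reconstructions have norm $O(\sqrt n)$, so the error per sample has bounded moments in both ideal and actual runs.

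Consider two ideal runs with independent sources and the same lists. At each stage they select the first list elements in two sets $A,A'$ of the same exponentially small measure $\nu$. Let $A\cap A'$ have measure $\epsilon\nu$. The first elements in $A\setminus A'$ and in $A'\setminus A$ are independent. So the joint law of the selections is within total variation $4\epsilon$ of the product of its marginals.

If the two runs are independent before this stage, rotation invariance gives $\E\epsilon=\nu$. By induction over the finitely many stages, the runs are within total variation $Ce^{-cn}$ of being independent. With the moment bounds, this shows that
\[
\operatorname{Var}\big(\E[d_j\,|\,\text{lists}]\big)=\Cov(d_j,d_j')\le Ce^{-cn}.
\]

An actual run differs from the ideal run with probability $O(n^{-4})$. By the Chebyshev and Markov inequalities, there are fixed lists for which this probability is $O(n^{-4})$ and all the ideal distortions are at most $D_j+O(1/n)$. By the Cauchy--Schwarz inequality, failures add only $O(n^{-2})$ to each distortion.

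\section{Proof of the entropy bound~\eqref{eq:ent}}\label{app:ent}
Let $e=T-\E[T|S',\Pi]$, so that $\E|e|^2\le n\sigma^2$. For $v\ge\kappa$, bound $h(T|S',\Pi)$ by the cross-entropy of $e$ with the centered Gaussian law of covariance $\sigma^2(\kappa P+v(I-P))$. This gives
\begin{align*}
\frac{2I(T;\Pi|S')}{n}
&\ge1-p\log\kappa-(1-p)\log v
-\Big(\frac1\kappa-\frac1v\Big)\frac{\E|Pe|^2}{n\sigma^2}-\frac1v\\
&\ge-p\log\kappa-(1-p)\log v+(1-p)-\frac{1-\kappa p}{v}-\frac{\epsilon}{\kappa\sigma^2}.
\end{align*}
Take $v=(1-\kappa p)/(1-p)$ if $p<1$, and let $v\to\infty$ if $p=1$.

\begin{thebibliography}{99}
\bibitem{CBV10} Z. Chen, G. Barrenetxea, and M. Vetterli, ``Distributed successive approximation coding using broadcast advantage: The two-encoder case,'' arXiv:1010.3519, 2010.
\bibitem{WTV} A. B. Wagner, S. Tavildar, and P. Viswanath, ``Rate region of the quadratic Gaussian two-encoder source-coding problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
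\bibitem{WCW} J. Wang, J. Chen, and X. Wu, ``On the sum rate of Gaussian multiterminal source coding: New proofs and results,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{PRT} V. Prabhakaran, K. Ramchandran, and D. Tse, ``On the role of interaction between sensors in the CEO problem,'' in \emph{Proc. Allerton Conf.}, 2004.
\bibitem{KB} A. H. Kaspi and T. Berger, ``Rate-distortion for correlated sources with partially separated encoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.
\bibitem{Ooh} Y. Oohama, ``Universal coding for correlated sources with linked encoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{CBV12} Z. Chen, G. Barrenetxea, and M. Vetterli, ``Distributed successive refinement of multiview images using broadcast advantage,'' \emph{IEEE Trans. Image Process.}, vol.~21, 2012.
\bibitem{ZYW} Z. Zhang, E.-H. Yang, and V. K. Wei, ``The redundancy of source coding with a fidelity criterion. Part one: Known statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.
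\bibitem{Fan} Y. Fan, ``Exact redundancy under average and almost-sure distortion constraints,'' arXiv:2611.19729, 2026.
\bibitem{He} D.-K. He, L. A. Lastras-Monta\~no, E.-H. Yang, A. Jagmohan, and J. Chen, ``On the redundancy of Slepian--Wolf coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{YAG} M. H. Yassaee, M. R. Aref, and A. Gohari, ``A technique for deriving one-shot achievability results in network information theory,'' in \emph{Proc. IEEE ISIT}, 2013.
\bibitem{WKT} S. Watanabe, S. Kuzuoka, and V. Y. F. Tan, ``Nonasymptotic and second-order achievability bounds for coding with side-information,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{Zhou} L. Zhou, ``Exact second-order asymptotics for the discrete Wyner--Ziv problem,'' arXiv:2610.11998, 2026.
\bibitem{KOP} Y. Kochman, O. Ordentlich, and Y. Polyanskiy, ``A lower bound on the expected distortion of joint source-channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
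\bibitem{CR} A. Chakrabarti and O. Regev, ``An optimal lower bound on the communication complexity of Gap-Hamming-Distance,'' \emph{SIAM J. Comput.}, vol.~41, 2012.
\bibitem{Eldan} R. Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013.
\bibitem{Burk} D. L. Burkholder, ``Martingale transforms,'' \emph{Ann. Math. Statist.}, vol.~37, 1966.
\bibitem{Per} G. Perelman, ``The entropy formula for the Ricci flow and its geometric applications,'' arXiv:math/0211159, 2002.
\bibitem{Sak} D. J. Sakrison, ``A geometric treatment of the source encoding of a Gaussian random variable,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, 1968.
\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed. Springer, 2001, ch.~8.
\end{thebibliography}
\end{document}
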